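# 1. HEADINGS

Claude

*Autonomous unpublished manuscript*

## 1.1. TITLE

**Bound improving sequences on knapsacks with power-of-two costs: hard to predict, easy to estimate**

## 1.2. ABSTRACT

Bárcia's bound improving sequence solves a 0-1 LP by iterating a nondecreasing function of one number, the current lower bound. We ask whether the length and the outcome of a run can be foreseen from the data.

We study knapsack problems whose costs are distinct powers of two. A greedy rule solves them, and each iteration takes polynomial time. Nevertheless it is PSPACE-complete to decide whether the number $N$ of iterations is at most a given binary number. It is PSPACE-hard to find $N$ with error at most $N^{1-\delta}$, for any fixed $0<\delta<1$. On the same problems, $N$ has a fully polynomial randomized approximation scheme.

The hardness extends to 0-1 LPs with many constraints and small constraint coefficients. It also extends to the response time iteration of real-time scheduling, with harmonic periods and release jitter.

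## 1.3. KEYWORDS

Lagrangean Relaxation, Knapsack Problem, PSPACE, Approximate Counting

# 2. TEXT

## 2.1. INTRODUCTION

Take a feasible problem with integer data and positive costs,

$$v=\min\{cx:\ Ax\ge b,\ x\in X\},\qquad X=\{0,1\}^n. \tag{1}$$

Its bound improving sequence, introduced by Bárcia [1], is $l_0=0$, $l_{k+1}=F(l_k)$, where

$$F(l)=\max_{d\ge0}\ \min_{x\in X,\ cx\ge l}\ [\,cx+d(b-Ax)\,]. \tag{2}$$

By LP duality,

$$F(l)=\min\{cx:\ Ax\ge b,\ x\in \mathrm{Co}[\,x\in X,\ cx\ge l\,]\}, \tag{3}$$

where Co denotes the convex hull. Thus $l_1$ is the LP bound. For $l\le v$ the function $F$ is nondecreasing, depends only on $\lceil l\rceil$, and satisfies $l\le F(l)\le v$. If distinct points have distinct costs, the sequence reaches $v$ after finitely many steps [1]. Let $N$ be the least $k$ with $l_k=v$. All computations are exact.

The experiments in [1] record the number of iterations and the final bound, which sometimes falls short of $v$. A switch to branch and bound is suggested for long or stalled runs. It would therefore be useful to know these two quantities beforehand. To our knowledge the complexity of finding them has not been studied.

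Such questions have been answered for the simplex method. Its number of iterations is NP-hard to determine [2], and its path is PSPACE-complete to predict [3, 4]. Iterating piecewise linear bijections of the integers is also PSPACE-hard [5]. These systems are free to rearrange their states. A bound improving sequence remembers only one number, and a run that starts lower can never overtake one that starts higher.

For nondecreasing maps, the least fixed point is NP-hard to compute in some explicit families [6]. In the family below the fixed point is easy, and all the difficulty lies in the path to it.

The closest idea to ours is that noncrossing paths can evaluate a Boolean formula. It underlies the $\mathrm{NC}^1$-hardness results of Allender et al. [7] for grid graphs, and Lemma 1 is a version of it. That idea supplies a map controlled by an arbitrary circuit. Our main task is to replace the circuit by one linear inequality without losing monotonicity. For the approximation scheme we combine a comparison principle for (2) with the rounding and item-deletion argument of Dyer [8].

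## 2.2. KNAPSACK PROBLEMS

Call (1) a *dyadic knapsack* if it has one constraint $ax\ge b$, with $a\ge0$ and $b>0$, and its costs are distinct powers of two. To solve it, scan the items by decreasing cost and discard each one whose removal leaves a feasible set.

When the costs are distinct powers of two, the cost order on $X$ is lexicographic. The set $\{x\in X: cx\ge l\}$ is then a union of at most $n+1$ subcubes. By Balas's formulation of the convex hull of a union of polytopes [9], (3) is an LP of polynomial size. So $F$ is computable in polynomial time.

The *stopping rule with tolerance* $\varepsilon$ returns $l_{k+1}$ for the first $k\ge1$ with $l_{k+1}\le(1+\varepsilon)l_k$.

**THEOREM 1:** For dyadic knapsacks, with the integer $K$ and the rational $\varepsilon>0$ given in binary:

(a) It is PSPACE-complete to decide whether $N\le K$.

(b) It is PSPACE-complete to decide whether the stopping rule with tolerance $\varepsilon$ returns $v$.

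(c) For each fixed $0<\delta<1$, it is PSPACE-hard to compute a number within $N^{1-\delta}$ of $N$.

Hardness in (a) and (b) persists under the promise that $l_K$, respectively the returned bound, is either $v$ or at most $\sqrt v$.

Four lemmas lead to the proof. We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [10]. Fix a closed prenex formula $\Phi$ with $q\ge1$ variables and truth value $\varphi\in\{0,1\}$. Put

$$\tau=q+1,\qquad T=2^\tau .$$

We write $\mathrm{bit}_k(u)$ for the coefficient of $2^k$ in the binary expansion of $u$, and $[\,\cdot\,]$ for the indicator of a condition.

**LEMMA 1:** There is an integer function $\theta(t)$, $0\le t<T$, computable in polynomial time from $\Phi$ and $t$, with $|\theta(t)|\le 8T$, such that the recurrence

$$s(0)=0,\qquad s(t+1)=s(t)-\mathrm{bit}_{\tau+1}(s(t))+\theta(t) \tag{4}$$

gives $0\le s(t)<8T$ for $t<T$, and $s(T)=\varphi-1$.

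**PROOF:** Consider the nondecreasing maps of the integers

$$\mathrm{up}_k(\rho)=\rho+[\rho\ge k],\qquad \mathrm{down}_k(\rho)=\rho-[\rho\ge k].$$

Expand $\Phi$ into a complete binary AND/OR tree of depth $q$ with constant leaves. For a subtree $\psi$ and an integer $j$, define a word in these maps, to be applied from left to right:

$$\begin{aligned}
W(1,j)&=\mathrm{up}_j,\qquad W(0,j)=\mathrm{up}_{j+1},\\
W(\psi\wedge\chi,j)&=W(\psi,j)\ W(\chi,j+1)\ \mathrm{down}_{j+1},\\
W(\psi\vee\chi,j)&=W(\psi,j)\ W(\chi,j)\ \mathrm{down}_{j+2}.
\end{aligned}$$

We claim that $W(\psi,j)$ fixes each $\rho<j$, adds 1 to each $\rho>j$, and adds the truth value of $\psi$ to $j$. This is clear for leaves. For the two composite words, induction shows that $\rho<j$ is fixed and that $\rho>j$ moves to $\rho+1$, $\rho+2$, $\rho+1$. Identifying subtrees with their values, the point $j$ moves as follows:

- For AND it stays at $j$ if $\psi=0$. Otherwise it visits $j+1$, $j+1+\chi$, $j+\chi$.
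- For OR it visits $j$, $j+\chi$, $j+\chi$ if $\psi=0$. Otherwise it visits $j+1$, $j+2$, $j+1$.

This proves the claim.

The word $W(\Phi,0)$ has $T-1$ letters, with subscripts in $[0,q+1]$. Its $t$-th letter is found by descending the tree and evaluating at most one leaf. Let $\rho_1=0$, and let $\rho_{t+1}$ be the image of $\rho_t$ under letter $t$. Then $|\rho_t|<T$ and $\rho_T=\varphi$.

Put $o_t=2T-k$ if letter $t$ is $\mathrm{down}_k$, and $o_t=4T-k$ if it is $\mathrm{up}_k$. Put $o_T=-1$, and $s(t)=\rho_t+o_t$ for $1\le t\le T$.

For a down letter, $0<s(t)<4T$ and $\mathrm{bit}_{\tau+1}(s(t))=[\rho_t\ge k]$. For an up letter, $2T<s(t)<6T$ and this bit is $1-[\rho_t\ge k]$. Hence (4) holds with $\theta(0)=o_1$ and

$$\theta(t)=o_{t+1}-o_t+[\text{letter } t \text{ is an up letter}],\qquad 1\le t<T. \quad //$$

Next we generate $\theta$ with registers that are only added to, never overwritten. Old values are removed by recomputing and subtracting them, in the spirit of reversible computation [11].

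**LEMMA 2:** In polynomial time one can find polynomially bounded integers $r\ge6$ and $B\ge\tau$, and integer coefficients for a system

$$u_i(0)=0,\qquad u_i(t+1)-u_i(t)=\alpha_i-\sum_{j\le i}\ \sum_{k<B}\alpha_{ijk}\,\mathrm{bit}_k(u_j(t)), \tag{5}$$

where $1\le i\le r$ and $0\le t<T$, such that:

(i) All coefficients have absolute value below $2^B$, and $0\le u_i(t)<2^B$ for $t<T$.

(ii) $u_1(t)=t$, $u_i(T)=0$ for $1<i<r$, and $u_r(T)=\varphi-1$.

(iii) $\alpha_{iik}=0$, except that $\alpha_{r,r,\tau+1}=1$.

(iv) For each $j,k$, the first nonzero term of $\alpha_{jjk},\dots,\alpha_{rjk}$, if there is one, is positive.

**PROOF:** The registers come in three groups.

*The clock.* Registers $u_1,\dots,u_5$ are listed with their increments in Table 1 of the Appendix. There $\gamma=2T-1$, $e=[1\le t\le T-1]$ and $f=[1\le t\le T-2]$.

For $1\le j\le T$ we have $\gamma j\equiv 2T-j \pmod{2T}$, so $\mathrm{bit}_\tau(\gamma j)=1$. Therefore $e=\mathrm{bit}_\tau(u_2)$ and $f=\mathrm{bit}_\tau(u_4)$, and the increments in the table have the form (5). For $t<T$,

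$$1-e=[t=0],\qquad e-f=[t=T-1].$$

*The circuit.* Build a polynomial-size NAND circuit that computes the binary digits of $8T-\theta(t)$ from the $\tau$ digits of $t$. Number its gates $1,\dots,\Gamma$ in topological order. Write $g\langle t\rangle$ for the value of an input or gate $g$ on the argument $t \bmod T$.

Introduce provisional registers $\tilde u(t)$ in the following order. First come the counters $t+i$, for $0\le i\le\Gamma$. Then, for the $j$-th gate $g$ with inputs $g',g''$, come the registers

$$3-g'\langle t+i\rangle-g''\langle t+i\rangle,\qquad 0\le i\le\Gamma-j.$$

The value of $\mathrm{bit}_1$ on this register is $g\langle t+i\rangle$. Its increment is

$$g'\langle t+i\rangle+g''\langle t+i\rangle-g'\langle t+i+1\rangle-g''\langle t+i+1\rangle .$$

Since $i+1\le\Gamma-(j-1)$, all four terms are bits of earlier registers at time $t$.

Immediately after each provisional register $\tilde u$, insert its complement $2^{B'}-1-\tilde u$, where $B'$ is least with $2^{B'}>T+\Gamma$. Wherever a bit occurs with a plus sign, replace it by 1 minus the complementary bit. Every increment is now $\alpha-\lambda$, where $\alpha$ is a constant and $\lambda$ is a nonnegative combination of bits of earlier registers.

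The actual registers are $u=e\,\tilde u$. They vanish at times $0$ and $T$, and agree with the provisional ones in between. With $\lambda$ evaluated on the actual registers, their increments are

$$\alpha-\lambda+(1-e)(\tilde u(1)-\alpha)-(e-f)\,\tilde u(T).$$

The constants $\tilde u(1)$ and $\tilde u(T)$ are obtained by evaluating the circuit.

*The last register.* Let $u_r=s$. Let $z_k$ be the register bit that holds the $k$-th output of the circuit, with shift $i=0$. The increment of $s$ is

$$8T-\sum_k2^kz_k+(1-e)(\theta(0)-8T)-\mathrm{bit}_{\tau+1}(s).$$

Properties (ii) and (iii) hold by construction, and (i) holds for a polynomially bounded $B$. Bits other than $e$ and $f$ occur only with minus signs. The bit $e$ first occurs in the increment of $u_3$, and $f$ in that of $u_5$, each with a minus sign. This is (iv). //

We now pack the registers into one integer. The unused digits between them receive weights that leave the computation untouched but make the resulting map nondecreasing.

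**LEMMA 3:** In polynomial time one can find nonnegative integers $a_0,\dots,a_{n-1},b$ with the following properties. Put $U=2^n/T$, $\eta=1/(16T)$ and

$$a(p)=\sum_j a_j\,\mathrm{bit}_j(p),\qquad G(p)=p+b-a(p)\qquad(0\le p<2^n).$$

(i) The numbers $C_j=1+\sum_{i<j}a_i-a_j$ are nonnegative, and $G$ is nondecreasing.

(ii) $n(1+\sum_j a_j)<U\le b\le(1+\eta)U$, and $\eta U\ge2$.

(iii) The orbit $p_0=0$, $p_{t+1}=G(p_t)$ satisfies $tU\le p_t\le(t+\eta)U$ for $t<T$, and $p_T=2^n+\varphi-1$.

**PROOF:** Put $L=3rB$, $\pi_i=(r-i)L$ and $n=\pi_1+\tau$, so that $U=2^{\pi_1}$.

The *data positions* are the numbers $\pi_j+k$, with $0\le k<\tau$ for $j=1$ and $0\le k<B$ for $j>1$. The other positions below $n$ are *spacers*. Give the spacers, from lowest to highest, the weights $1,2,4,\dots$. Define the data weights and $b$ by

$$a_{\pi_j+k}=\sum_{i\ge j}\alpha_{ijk}2^{\pi_i},\qquad b=\sum_i\alpha_i2^{\pi_i}.$$

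We shall repeatedly use

$$\sum_{i>j}2^B2^{\pi_i}<2^{\pi_j+B+1-L}. \tag{6}$$

For $t<T$, the integer $\sum_i u_i(t)2^{\pi_i}$ has the register bits in its data positions and zeros in its spacers. By (5), these integers form the orbit $p_t$, up to and including $t=T$. Now (iii) follows from Lemma 2(ii), from (6), and from $2^{B+1-L}\le\eta$.

By Lemma 2(iv) and (6), the first nonzero term of a data weight is positive and outweighs the rest. So all weights are nonnegative.

The inequality $C_j\ge0$ is immediate at spacers. It is also immediate at the positions of $u_r$, whose weights are 0 or 1. A position of $u_j$ with $j<r$ has weight below $2^{\pi_j+B+1-L}\le2^{\pi_j-rB}$, by Lemma 2(iii) and (6). At least $\pi_j-rB$ spacers lie below it, and their weights total at least $2^{\pi_j-rB}-1$. So the inequality holds there too.

If the lowest nonzero digit of $p$ is in position $j$, then

$$G(p)-G(p-1)=C_j. \tag{7}$$

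This proves (i).

One plus the total spacer weight is $U2^{-(r-1)B}$. The data weights total at most $rB\,2^{B+1-L}U\le U2^{-(r-1)B}$. Moreover $2n\le6r^2B<2^{(r-1)B}$, since $r\ge6$ and $B\ge2$. This gives the first inequality of (ii). The others follow from $b=p_1$ and $U\ge2^L$. //

For an integer $R\ge0$, form the dyadic knapsack with right-hand side $b$ and the following $n+R+1$ items:

- items of cost $2^j$ and weight $a_j$, for $0\le j<n$;
- $R$ items of weight zero, with costs $2^{n+1},\dots,2^{n+R}$;
- one *large* item, whose cost and weight are both $M=2^{2n+R+4}$.

Since $\sum a_j<b$, we have $v=M$. The costs attainable without the large item form the set

$$S=\{i2^{n+1}+p:\ 0\le i<2^R,\ 0\le p<2^n\}.$$

It consists of $2^R$ *segments*, one for each $i$. For $z=i2^{n+1}+p$, put $a(z)=a(p)$ and $G(z)=z+b-a(z)$. As $b\le2^n$,

$$z<G(z)<(i+1)2^{n+1}. \tag{8}$$

Hence $G$ is nondecreasing on all of $S$, and $b\le G(z)<2^{n+R+1}$.

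**LEMMA 4:** If $l\le\max S$ and $z$ is the least element of $S$ with $z\ge l$, then

$$G(z)-\tfrac18\le F(l)\le G(z).$$

If $\max S<l\le M$, then $F(l)=M$.

**PROOF:** For $d\le1$, the point of cost $z$ has Lagrangean value at most $G(z)$. For $d\ge1$, the large item alone has value $M+d(b-M)\le b\le G(z)$. This gives the upper bound.

For the lower bound take $d=1-1/(8b)$. A point without the large item, of cost $z'\ge z$, has value

$$G(z')-\frac{b-a(z')}{8b}\ge G(z)-\frac18 .$$

A point with the large item has value at least $(1-d)M\ge2^{n+R+1}>G(z)$.

Finally, if $l>\max S$, every point of cost at least $l$ contains the large item. //

**PROOF OF THEOREM 1:** Direct simulation decides (a) and (b) in polynomial space.

For hardness use the knapsack above. By Lemma 4, an iteration rounds the bound up to an element $z$ of $S$ and produces a bound with ceiling $G(z)$. From the start of a segment, these ceilings follow a translate of the orbit $p_t$.

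If $\varphi=1$, the bound leaves the segment after $T$ steps. If $\varphi=0$, its ceiling after $T$ steps is the last element of the segment, and it leaves one step later. By (8) it never passes the start of the next segment. After the last segment, one further step gives $v$. Therefore

$$N=2^R(T+1-\varphi)+1. \tag{9}$$

For (a), take $R=0$ and $K=T+1$. If $\varphi=1$ then $l_K=v$. Otherwise $l_K<2^{n+1}<\sqrt v$.

For (b), take $R=0$ and $\varepsilon=1/(T-\frac12)$. Lemmas 3 and 4 give $|l_k-kU|\le\eta U$ for $1\le k\le T$. So for $1\le k<T$,

$$\frac{l_{k+1}-l_k}{l_k}\ge\frac{1-2\eta}{T-1+\eta}>\varepsilon,$$

and the rule does not stop. If $\varphi=1$, it therefore returns $v$. If $\varphi=0$, then $l_{T+1}-l_T\le b+\frac18$, so

$$\frac{l_{T+1}-l_T}{l_T}\le\frac{1+2\eta}{T-\eta}<\varepsilon .$$

The rule then returns $l_{T+1}<\sqrt v$.

For (c), take the least $R$ with $2^{R\delta}>2(T+2)$. The two values in (9) differ by $2^R$, and both satisfy $N^{1-\delta}\le2^{R(1-\delta)}(T+2)<2^{R-1}$. An estimate of the stated accuracy thus determines $\varphi$. //

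## 2.3. RELATED PROBLEMS

### 2.3.1. Problems With Small Coefficients

Large weights can be traded for additional constraints.

**THEOREM 2:** Consider problems (1) whose costs are distinct powers of two, with at most three variables per constraint and all entries of $A$ and $b$ in $\{0,\pm1,\pm2\}$. Deciding $N\le K$, with $K$ in binary, is PSPACE-complete. Computing $N$ within $N^{1-\delta}$ is PSPACE-hard for each fixed $0<\delta<1$.

**PROOF:** Membership again follows by simulation. For hardness, take the knapsack of Section 2.2 and let $y$ be the variable of the large item. Lower the right-hand side to $b-\frac12$. The proof of Lemma 4 now gives $G(z)-\frac58\le F(l)\le G(z)-\frac12$. An optimal solution of (3) then has $y\le\frac12$, because its cost is below $M/2$.

The constraint reads

$$y\ \ge\ \frac{b-\frac12-\sum a_j}{M}\cdot1+\sum_j\frac{a_j}{M}(1-x_j). \tag{10}$$

The right side is a convex combination of $0$, $1$ and the terms $1-x_j$. Expand its coefficients in binary. This gives polynomially many terms whose coefficients are powers of $\frac12$ with sum 1.

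While more than one term remains, the smallest coefficient occurs at least twice. Replace two such terms $w',w''$ by a new 0-1 variable $w$ with twice that coefficient, and impose

$$2w\ge w'+w'',\qquad w\ge2y-1.$$

For the last variable created impose $y\ge w$, and drop (10).

The new constraints imply (10). Conversely, a fractional point satisfying (10) and $y\le\frac12$ extends to them by taking exact averages.

Give the new variables the costs $2^{-3},2^{-4},\dots$, with total $\kappa<\frac14$. Integer feasibility forces $y=1$, and $y=1$ forces every new variable to be 1. Hence $v=M+\kappa$.

Suppose that $l\le M$ and $\lceil l\rceil-l\le\frac58$, as is true for $l_0$. A 0-1 point then has cost at least $l$ exactly when its old variables cost at least $\lceil l\rceil$. So the hull in (3) is the old hull times a cube.

If $l\le\max S$, it follows that $G(z)-\frac58\le F(l)\le G(z)-\frac14$. The next bound thus has ceiling $G(z)$ and satisfies the same supposition. If $l>\max S$, then $y=1$ is forced and $F(l)=v$.

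So (9) still holds. Multiplying all costs by a power of two makes them integers and does not change $N$. //

### 2.3.2. The Response Time Iteration

In fixed-priority scheduling, a worst-case response time is classically computed [12] as the limit of

$$p_0=0,\qquad p_{k+1}=C+\sum_jC_j\left\lceil\frac{p_k+J_j}{P_j}\right\rceil. \tag{11}$$

The data are integers: execution times $C,C_j>0$, periods $P_j$ and jitters $0\le J_j\le P_j$, with $\sum C_j/P_j<1$. The limit is NP-hard to compute in general [6]. For harmonic periods, such as powers of two, it can be computed in polynomial time [13].

**COROLLARY:** Given $K$ and $D$ in binary, deciding whether $p_K\ge D$ in (11) is PSPACE-complete, even if all periods are powers of two.

**PROOF:** Since $\sum C_j/P_j<1$, the iterates have polynomial length, which gives membership. For hardness, summing (7) gives

$$G(p)=b+\sum_jC_j\left\lfloor\frac{p+2^j}{2^{j+1}}\right\rfloor\qquad(0\le p<2^n).$$

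This is (11) with $P_j=2^{j+1}$, $J_j=2^j+1$ and $C=b-\sum C_j$, omitting terms with $C_j=0$. Lemma 3(ii) gives $C>0$. Also $\sum C_j/P_j=(G(2^n-1)-G(0))/2^n<1$. By Lemma 3(iii), $p_T\ge2^n$ exactly when $\varphi=1$. //

## 2.4. GEOMETRIC INTERPRETATION AND APPROXIMATE COUNTING

We return to arbitrary dyadic knapsacks with $n$ items. Monotonicity does not make $N$ predictable, but it does allow $N$ to be estimated.

**THEOREM 3:** There is a randomized algorithm which, given a dyadic knapsack and $0<\varepsilon<1$, returns a number within $\varepsilon N$ of $N$ with probability at least $3/4$. Its running time is polynomial in the input length and $1/\varepsilon$.

Plot each $x\in X$ at $(ax,cx)$, and call $x$ *early* if $cx<v$. Early points lie to the left of the vertical line at $b$. Among the chords from an early point $x$ to feasible points, the lowest crossing of this line has height

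$$H(x)=cx+\min_{y\in X,\ ay\ge b}\ \frac{b-ax}{ay-ax}\,(cy-cx). \tag{12}$$

We have $cx<H(x)\le v$.

Written in convex multipliers, (3) has two constraints. A basic optimum is therefore a single feasible point or a chord crossing the line. Any such solution without an early point costs at least $v$. So for early $x$,

$$F(cx)=\min\{H(x'):\ x'\text{ early},\ cx'\ge cx\}. \tag{13}$$

Order $X$ by cost, and let $x^*$ be the optimum. For $x\preceq x^*$, let $\sigma(x)$ be the first point of cost at least $F(cx)$. The map $\sigma$ is nondecreasing, fixes $x^*$, and strictly advances every early point. If $N^*$ is the number of early points on the orbit of $0$, then $N\in\{N^*,N^*+1\}$.

A *block* of dimension $j$ is a subcube of early points in which the $j$ cheapest variables are free and the others are fixed. It is an interval of the order. If $j\ge1$, it splits into two halves that are blocks. The early points are partitioned into at most $n$ blocks, called *roots*, according to the most expensive variable in which they differ from $x^*$.

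For a block $I$, let $\nu(I)$ be the number of points of $I$ on the orbit that starts at the first point of $I$.

**LEMMA 5:** An orbit that starts at or before the first point of a block $I$ has $\nu(I)-1$ or $\nu(I)$ points in $I$.

**PROOF:** Let $x$ be the first point of $I$, and let $x'$ be the first point of the orbit with $x'\succeq x$. Either $x'=x$, or $x'$ is the image of a point before $x$. In both cases $x\preceq x'\preceq\sigma(x)$. Hence $\sigma^k(x)\preceq\sigma^k(x')\preceq\sigma^{k+1}(x)$ for every $k$. //

The next lemma says that moving a block up and to the right in the picture can only slow the sequence down.

**LEMMA 6:** If $I$ and $I+u$ are blocks, with $au\ge0$ and $cu\ge0$, then $\nu(I+u)\ge\nu(I)$.

**PROOF:** Let $x$ and $\sigma(x)$ lie in $I$, and let $x'$ attain (13). Then $cx\le cx'<H(x')\le c\,\sigma(x)$, so $x'\in I$.

Replacing $x'$ by $x'+u$ increases neither of the two positive factors under the minimum in (12). Consequently

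$$F(c(x+u))\le H(x'+u)\le H(x')+cu\le c(\sigma(x)+u),$$

that is, $\sigma(x+u)\preceq\sigma(x)+u$. Starting from the first point $x$ of $I$, induction and monotonicity give $\sigma^k(x+u)\preceq\sigma^k(x)+u$ for all $k<\nu(I)$. //

**PROOF OF THEOREM 3:** Put $Q=\lceil4n/\varepsilon\rceil$ and run $Q+1$ iterations. If $v$ is reached, output $N$. Otherwise $N^*\ge Q$.

*Reduction to a sum.* Call a block *long* if $\nu(I)>Q$, and *short* otherwise. In polynomial time we can tell which it is, and compute $\nu(I)$ if it is short.

Lemma 5 has two consequences. First, there are at most $N^*/Q$ long blocks of each dimension. Second, a block with a long half is long. For the first half this is clear. For the second half, the orbit loses at most one point there and has at least one in the first half.

Split the roots repeatedly until all pieces are short. Exactly the long blocks get split, so there are at most $n+nN^*/Q\le\varepsilon N/2$ pieces. Let $\hat N$ be the sum of $\nu$ over the pieces. By Lemma 5, $\hat N-N^*$ lies between 0 and the number of pieces. Hence

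$$|\hat N-N|\le\varepsilon N/2. \tag{14}$$

For a long block $I$, let $\omega(I)\le2Q$ be the sum of $\nu$ over its short halves. For a short block put $\omega(I)=0$. Then $\hat N$ is $\sum_I\omega(I)$ plus the contribution of the short roots, which we compute directly.

*Estimating the sum.* Within a given root, a block of dimension $j$ is specified by a set $Z$: those free variables of the root that the block fixes to zero.

If $Z\ne\emptyset$, let $i$ be its heaviest item, with ties broken by index, and let $i'$ be its most expensive item. Group the blocks into *classes* according to the root, $j$, $i$, $i'$ and the integer

$$\sum_{k\in Z}\lfloor na_k/a_i\rfloor\le n^2,$$

taken to be 0 if $a_i=0$. Blocks with $Z=\emptyset$ form singleton classes. There are $O(n^6)$ classes. Dynamic programming over the rounded sum counts each class and samples uniformly from it in polynomial time.

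We claim that a class containing a long block has at most $N^*/Q$ members. This is clear for singletons. Otherwise let $Z_0$ specify the long block, and let $Z$ specify any member. Write $a(Z)$ and $c(Z)$ for total weight and cost. Equality of the rounded sums gives $a(Z)\le a(Z_0)+a_i$. For $Z'=Z\setminus\{i,i'\}$ we thus have

$$a(Z')\le a(Z_0),\qquad c(Z')<c_{i'}\le c(Z_0),$$

the strict inequality because the costs are distinct powers of two. These sets list zeros, so Lemma 6 shows that the block of $Z'$ is long. The map $Z\mapsto Z'$ is injective on the class, which proves the claim.

Draw a uniform block $I_{\mathcal C}$ independently from each class $\mathcal C$, and put

$$Y=\sum_{\mathcal C}|\mathcal C|\,\omega(I_{\mathcal C}).$$

The mean of $Y$ is $\sum_I\omega(I)$. A class with no long block contributes 0. By the claim, any other class contributes between 0 and $2N^*$. So $Y$ has variance $O(n^6N^2)$.

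By Chebyshev's inequality, the average of $O(n^6/\varepsilon^2)$ independent copies of $Y$ is within $\varepsilon N/2$ of its mean with probability at least $7/8$. This leaves room for the error of sampling with fair coins. Together with (14), it proves the theorem. //

## 2.5. CONCLUSIONS

On dyadic knapsacks, the length of a bound improving sequence can be estimated to any inverse-polynomial relative error in randomized polynomial time, while relative error $N^{-\delta}$ is PSPACE-hard. Both facts come from the same feature. The history of a run changes the time spent in a block by at most one step, and that one step can encode the truth of a quantified formula.

The hard instances have exponentially long runs, and Theorem 1(b) uses an exponentially small tolerance. They therefore do not conflict with the short runs observed in [1].

Two questions remain open. One is whether hardness persists when the number of constraints and their coefficients are both bounded. The other is whether the Corollary holds without jitter.

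## 2.6. REFERENCES

[1] Bárcia, P. 'Bound improving sequences: a tool for discrete programming', Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

[2] Disser, Y., Skutella, M. 'The simplex algorithm is NP-mighty', SODA 2015.

[3] Adler, I., Papadimitriou, C., Rubinstein, A. 'On simplex pivoting rules and complexity theory', IPCO 2014.

[4] Fearnley, J., Savani, R. 'The complexity of the simplex method', STOC 2015; arXiv:1404.0605.

[5] Eppstein, D. 'The complexity of iterated reversible computation', arXiv:2112.11607.

[6] Eisenbrand, F., Rothvoß, T. 'Static-priority real-time scheduling: response time computation is NP-hard', RTSS 2008.

[7] Allender, E., Barrington, D. A. M., Chakraborty, T., Datta, S., Roy, S. 'Grid graph reachability problems', ECCC Report TR05-149, 2005.

[8] Dyer, M. 'Approximate counting by dynamic programming', STOC 2003.

[9] Balas, E. 'Disjunctive programming: properties of the convex hull of feasible points', Discrete Applied Mathematics, Vol 89, 1998.

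[10] Stockmeyer, L., Meyer, A. 'Word problems requiring exponential time', STOC 1973.

[11] Bennett, C. 'Logical reversibility of computation', IBM Journal of Research and Development, Vol 17, 1973.

[12] Audsley, N., Burns, A., Richardson, M., Tindell, K., Wellings, A. 'Applying new scheduling theory to static priority pre-emptive scheduling', Software Engineering Journal, Vol 8, 1993.

[13] Deppert, M., Jansen, K. 'The power of duality: response time analysis meets integer programming', arXiv:2210.02361.

# 3. APPENDIX (Table)

Table 1. THE CLOCK REGISTERS OF LEMMA 2

| Register | Value for $0\le t\le T$ | Increment for $0\le t<T$ |
|---|---|---|
| $u_1$ | $t$ | $1$ |
| $u_2$ | $\gamma\min(t,T-t)$ | $\gamma-2\gamma\,\mathrm{bit}_{\tau-1}(u_1)$ |
| $u_3$ | $(T-t)\,e$ | $T-1-Te$ |
| $u_4$ | $\gamma e\sum_{i=1}^{T-t}\mathrm{bit}_1(i)$ | $\gamma\frac T2(1-e)-\gamma\,\mathrm{bit}_1(u_3)$ |
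| $u_5$ | $(T-1-t)\,f$ | $(T-2)(1-e)-f$ |

Here $\gamma=2T-1$, $e=[1\le t\le T-1]$ and $f=[1\le t\le T-2]$.
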